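# The Retraction Determines the Radius of Consensus over Compact Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian gradient descent with unit step size reaches consensus locally on a compact submanifold, at an asymptotic rate that does not depend on the retraction. We ask whether the region of convergence depends on the retraction, and show that even its order of magnitude does. The relevant network parameter is an overlap time $\tau$, which can be far smaller than the mixing time. Every retraction converges when the agents start within distance $c/\tau$ of each other. Second-order retractions, such as the polar one, tolerate $c/\sqrt\tau$, and the orthographic retraction tolerates a constant. For the QR retraction on the Stiefel manifold with at least three columns, the order $1/\tau$ is optimal. Over all networks with at most $N$ agents, and for an even number $t\le(\log N)^{1/3}$ of communication rounds per step, its radius of convergence is $\Theta(t\log\log N/\log N)$. The radius for the polar retraction is at least of the order of the square root of this quantity.

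## 1. Introduction

Suppose that $N$ agents on a connected undirected graph each hold a point $x_i$ of a compact smooth submanifold $\mathcal M\subset\mathbb R^{d\times r}$. Given a mixing matrix $W$ and a number $t\ge1$ of communication rounds, they seek agreement by solving
$$
\min_{\mathbf x\in\mathcal M^N}\ \varphi^t(\mathbf x)=\frac14\sum_{i,j=1}^N W^t_{ij}\|x_i-x_j\|^2 .
$$
Riemannian gradient descent with unit step size and retraction $R$ reads
$$
x_{i,k+1}=R_{x_{i,k}}\bigl(-\operatorname{grad}\varphi_i^t(\mathbf x_k)\bigr).\tag{1.1}
$$

Hu, Zhang and Deng [1] prove that (1.1) converges locally for every retraction when $t$ is large. In their experiments, the QR and polar retractions give overlapping curves. All retractions do have the same linearization at consensus, but this says little about how close the agents must be at the start.

Let $\bar x$ be a nearest point of $\mathcal M$ to the Euclidean mean of the agents. Define $\delta_R(N,t)$ as the supremum of all $\delta$ such that (1.1) reaches consensus on every network with at most $N$ agents whenever $\max_i\|x_{i,0}-\bar x_0\|\le\delta$. Our question is how fast $\delta_R(N,t)$ decays with $N$, and whether the answer depends on $R$.

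### 1.1. Literature review

The radius obtained in [1] for (1.1) has order $N^{-1/2}$ and requires $\sigma_2^t\le1/(4\sqrt N)$, where $\sigma_2$ is the second largest singular value of $W$. Hu and Deng [2] allow $t=1$. Their neighborhood has radius of order $1-\sigma_2$ in the norm of the stacked variable, which guarantees a radius of order $(1-\sigma_2)N^{-1/2}$ per agent. These are the closest results we know for general retractions.

Other works fix the update. Chen et al. [3] treat the polar retraction on the Stiefel manifold with a suitable step size. Deng and Hu [4] treat projected gradient descent, and Tron, Afsari and Vidal [5] treat intrinsic consensus. Thunberg and Sidorenko [6] prove almost global results for projected averaging on spheres with diagonally dominant weights. We know of no earlier result separating the regions of convergence of two retractions for (1.1).

We use several existing ideas. The second-order theory of retractions is due to Absil and Malick [7]. Section 4 proves a quantitative version of the zero–two law [8] for symmetric matrices. It uses the two-point method for numerical ranges of symmetric Markov operators [9, 10]. Noncontractible loops were used by Markdahl [11] to obstruct *global* consensus. Here the iteration creates such a loop from almost identical initial states.

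### 1.2. Contribution

- Theorem 3.2 gives linear convergence from a radius $c\,\tau^{-1/(m-1)}$, for every network and every $t$. Here $\tau$ is the overlap time of $W^t$, and $m\ge2$ measures how accurately $R$ inverts the tangent projection.
- Theorem 4.2 shows that $\tau=O(\log N/\log\log N)$ for every even $t$, with no assumption on the spectral gap.
- Theorem 5.4 constructs nonconvergent trajectories for the QR retraction on $\mathrm{St}(d,r)$, $r\ge3$. They match the guarantee in terms of $\tau$ for every $t$, and in terms of $N$ for even $t\le(\log N)^{1/3}$.

| | Retraction | Condition | Radius per agent |
|---|---|---|---|
| [1] | any | $\sigma_2^t\le 1/(4\sqrt N)$ | $\Omega(N^{-1/2})$ |
| [2] | any | $t=1$ | $\Omega((1-\sigma_2)N^{-1/2})$ |
| Theorem 3.2 | any | none | $\Omega(1/\tau)$ |
| Corollary 6.1 | QR, $r\ge3$ | even $t\le(\log N)^{1/3}$ | $\Theta(t\log\log N/\log N)$ |
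| Corollary 6.1 | polar | even $t\le(\log N)^{1/3}$ | $\Omega(\sqrt{t\log\log N/\log N})$ |

### 1.3. Notation

We write $\|\cdot\|$ for the Frobenius norm and $\|\mathbf x\|_{F,\infty}=\max_i\|x_i\|$. The Euclidean mean is $\hat x$, and $\hat{\mathbf x},\bar{\mathbf x}$ consist of $N$ copies of $\hat x,\bar x$. Reaching consensus means $\|\mathbf x_k-\bar{\mathbf x}_k\|\to0$. Matrices of size $N\times N$ act blockwise on $\mathbf x$, and $\|\cdot\|_\infty$ denotes the maximum norm and its operator norm. The vector $(\|x_i\|)_i$ is denoted by $|\mathbf x|$. Powers of such vectors and inequalities between them are entrywise. The constants $c,C>0$ may change from line to line and never depend on $N$, $W$ or $t$.

## 2. Preliminary

### 2.1. Retractions

All retractions are smooth. Put $A=W^t$ and
$$
F(x,y)=R_x\bigl(P_{T_x\mathcal M}(y-x)\bigr),\qquad x\in\mathcal M,\ y\in\mathbb R^{d\times r}.
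$$
Then (1.1) becomes $x_{i,k+1}=F(x_{i,k},(A\mathbf x_k)_i)$.

**Definition 2.1.** The retraction has *exactness* $m$ if $\|F(x,y)-y\|\le C\|x-y\|^m$ for all sufficiently close $x,y\in\mathcal M$. It has exactness $\infty$ if $F(x,y)=y$ for all such points.

Let $y\in\mathcal M$ be close to $x$, and let $u=P_{T_x\mathcal M}(y-x)$. With $\mathrm{II}$ denoting the second fundamental form,
$$
y=x+u+\tfrac12\mathrm{II}_x(u,u)+O(\|u\|^3),\qquad R_x(u)=x+u+\tfrac12\mathrm{II}_x(u,u)+E_x(u)+O(\|u\|^3),
$$
where $E_x$ is quadratic and tangent-valued. Hence
$$
F(x,y)=y+E_x(u)+O(\|u\|^3).\tag{2.1}
$$
Every retraction therefore has exactness $2$. Exactness $3$ is equivalent to $E\equiv0$, that is, to being a second-order retraction. The exponential map and the projection (polar) retraction are second order [7]. The orthographic retraction is by definition the local inverse of $y\mapsto u$, so it has exactness $\infty$. For $m=\infty$, terms below containing an $m$-th power are omitted, and $1/(m-1)=0$.

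### 2.2. Proximal smoothness

The manifold $\mathcal M$ is $2\gamma$-proximally smooth for some $\gamma>0$. This gives the normal inequality [12]
$$
\langle v,y-z\rangle\le\frac{\|v\|}{4\gamma}\|y-z\|^2,\qquad y,z\in\mathcal M,\ v\in N_z\mathcal M .
$$

**Lemma 2.2.** *Let $R$ have exactness $m$, and let $x,x_1,\dots,x_N\in\mathcal M$ lie in a sufficiently small ball. For a probability vector $\mu$, put $y=\sum_j\mu_jx_j$ and $V=\sum_j\mu_j\|x_j-y\|^2$. Then*
$$
\|F(x,y)-y\|\le C\bigl(V+\|y-x\|^m\bigr).
$$

*Proof.* Let $z$ be the nearest point of $\mathcal M$ to $y$. Then $\|y-z\|^2\le V$, and
$$
\|y-z\|^2=\sum_j\mu_j\langle y-z,x_j-z\rangle\le\frac{\|y-z\|}{4\gamma}\bigl(V+\|y-z\|^2\bigr).
$$
Thus $\|y-z\|\le V/(2\gamma)$. Since $F$ is Lipschitz in $y$, we get $\|F(x,y)-y\|\le CV+C\|z-x\|^m$, which implies the claim. ∎

### 2.3. The overlap time

Throughout, $W$ is symmetric and stochastic, has positive diagonal, and has a connected graph, as in [1]. In particular, $\sigma_2<1$.

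**Definition 2.3.** The *overlap time* is $\tau=\min\{n\ge1:\|A^{n+1}-A^n\|_\infty\le1\}$.

Let $J=\frac1N\mathbf 1\mathbf 1^\top$. Since $\|A^n-J\|_\infty\le\sqrt N\sigma_2^{tn}$, the overlap time is finite, and the hypothesis of [1] forces $\tau=1$. Overlap requires much less than mixing, since it only asks that two consecutive distributions of the random walk share half of their mass.

**Lemma 2.4.** *Let $\mu,\mu'$ be probability vectors with $\|\mu-\mu'\|_1\le1$. Let $y,y'$ and $V,V'$ be the corresponding means and variances of $x_1,\dots,x_N$. Then $\|y-y'\|^2\le4(V+V')$.*

*Proof.* Sum the inequality $\|y-y'\|^2\le2\|x_j-y\|^2+2\|x_j-y'\|^2$ with weights $\min(\mu_j,\mu_j')$. These weights have total at least $1/2$. ∎

## 3. Locally linear convergence of Riemannian gradient descent by overlap

Lemma 2.2 gives two sources of error. The local variances have a bounded sum along the random walk, by telescoping. The step lengths can be bounded by $\tau$-step variances, and this costs a factor $\tau$.

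**Lemma 3.1.** *Let $R$ have exactness $m$. There is $c>0$ such that the following holds. If all $x_{i,0}$ lie in a Euclidean ball of radius $\delta\le c\,\tau^{-1/(m-1)}$, then*
$$
\|\mathbf x_k-A^k\mathbf x_0\|_{F,\infty}\le\delta/4\qquad\text{for all }k.
$$

*Proof.* Place the origin at the center of the ball. Assume the claim for $k\le K$, so that $|\mathbf x_k|\le2\delta$ for these $k$. For nonnegative vectors $f_0,\dots,f_K$, define
$$
[f]=\max_{k\le K}\Bigl\|\sum_{l=0}^kA^{k-l}f_l\Bigr\|_\infty .
$$
This quantity is monotone and subadditive, and $[Af]\le[f]$. Put
$$
q_l=|\mathbf x_l|^2,\quad V_l=Aq_l-|A\mathbf x_l|^2,\quad \mathbf w_l=A\mathbf x_l-\mathbf x_l,\quad \mathbf s_l=\mathbf x_{l+1}-A\mathbf x_l,\quad S=[|\mathbf s|].
$$
Since $\mathbf x_{K+1}-A^{K+1}\mathbf x_0=\sum_{l\le K}A^{K-l}\mathbf s_l$, it suffices to prove $S\le\delta/4$.

Lemma 2.2 gives
$$
|\mathbf s_l|\le C(V_l+|\mathbf w_l|^m).\tag{3.1}
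$$
In particular, $|\mathbf s_l|\le\delta$. Hence $q_{l+1}\le Aq_l-V_l+5\delta|\mathbf s_l|$, and telescoping yields
$$
[V]\le\delta^2+5\delta S.\tag{3.2}
$$

For $l\ge\tau$, let
$$
\mathbf e_l=\mathbf x_l-A^\tau\mathbf x_{l-\tau}=\sum_{j=l-\tau}^{l-1}A^{l-1-j}\mathbf s_j .
$$
Let $U_l$ and $U_l'$ be the vectors of variances of $\mathbf x_{l-\tau}$ under the rows of $A^\tau$ and $A^{\tau+1}$. Set $\mathbf e_l,U_l,U'_l$ to zero for $l<\tau$. We have $|\mathbf e_l|\le4\delta$. Each $\mathbf s_j$ occurs in at most $\tau$ of the $\mathbf e_l$, so $[|\mathbf e|]\le\tau S$. For $l\ge\tau$,
$$
U_l=A^\tau q_{l-\tau}-|A^\tau\mathbf x_{l-\tau}|^2\le A^\tau q_{l-\tau}-q_l+4\delta|\mathbf e_l|.
$$
Multiply by $A^{k-l}$ and sum over $\tau\le l\le k$. All but at most $\tau$ of the positive $q$-terms cancel, so $[U]\le4\tau\delta(\delta+S)$. The law of total variance gives
$$
U_l'\le AU_l+2V_l+2A|\mathbf e_l|^2 .
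$$

For $l\ge\tau$, we have $\mathbf w_l=(A^{\tau+1}-A^\tau)\mathbf x_{l-\tau}+(A-I)\mathbf e_l$. By Lemma 2.4,
$$
|\mathbf w_l|^2\le8(U_l+U_l')+4A|\mathbf e_l|^2+4|\mathbf e_l|^2 .
$$
For $l<\tau$, we use $|\mathbf w_l|^2\le16\delta^2$. Together, these bounds give
$$
[|\mathbf w|^2]\le C\tau\delta(\delta+S).\tag{3.3}
$$
From (3.1)–(3.3) we obtain $S\le C(\delta+\tau\delta^{m-1})(\delta+S)$. For small $c$, this implies $S\le\delta/4$. ∎

**Theorem 3.2.** *Under the hypotheses of Lemma 3.1, the iterates stay in the concentric ball of radius $2\delta$ and converge to a consensus point. If $\sigma_2^{tk_*}\le1/(4\sqrt N)$, then after $jk_*$ steps the agents lie in a ball of radius $2^{-j}\delta$. Moreover,*
$$
\|\mathbf x_{k+1}-\hat{\mathbf x}_{k+1}\|\le\bigl(\sigma_2^t+C\|\mathbf x_k-\hat{\mathbf x}_k\|\bigr)\|\mathbf x_k-\hat{\mathbf x}_k\|.
$$

*Proof.* Lemma 3.1 keeps the iterates in the larger ball. Since $\|A^{k_*}\mathbf x_0-\hat{\mathbf x}_0\|_{F,\infty}\le\delta/4$, it also shows that all $x_{i,k_*}$ are within $\delta/2$ of $\hat x_0$. Restarting from this ball proves the halving statement and convergence. The last inequality follows from $\mathbf x_{k+1}=A\mathbf x_k+\mathbf s_k$, because (3.1) gives $\|\mathbf s_k\|\le C\|\mathbf x_k-\hat{\mathbf x}_k\|^2$. ∎

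**Remark 3.3.** Under the connectivity hypothesis of [1], Theorem 3.2 replaces the radius $N^{-1/2}$ by a constant.

## 4. The overlap time of an undirected network

Symmetry of $W$ limits how long the random walk can avoid overlapping with itself two steps later.

**Lemma 4.1.** *Every symmetric stochastic $N\times N$ matrix $W$ satisfies*
$$
\|W^{n+2}-W^n\|_\infty\le CN^{4/n}n^{-1/2}\qquad(n\ge1),
$$
*with an absolute constant $C$.*

*Proof.* Fix an angle $\theta$ with $\sin\theta\ne0$, and set
$$
Y=2+\frac{2\log N}{n},\qquad \kappa=e^{-2Y},\qquad g=\kappa\sin^2\theta,\qquad \nu=\frac gY,\qquad p=\frac2\nu .
$$
We first show that, for all $a,b\in\mathbb C$,
$$
\operatorname{Re}\bigl[e^{\mathrm i\theta}\bigl(b\bar a|a|^{p-2}+a\bar b|b|^{p-2}\bigr)\bigr]\le(1-g/2)(|a|^p+|b|^p).\tag{4.1}
$$
We may assume $ab\ne0$ and, by symmetry and scaling, $|a|^p=e^y$ and $|b|^p=e^{-y}$ with $y\ge0$. The inner parenthesis then equals $2\cosh((1-\nu)y+\mathrm i\phi)$, where $\phi=\arg(b\bar a)$. Maximizing over $\phi$ shows that the left side, divided by $|a|^p+|b|^p$, is at most
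$$
\frac{\sqrt{\cosh^2((1-\nu)y)-\sin^2\theta}}{\cosh y}.
$$
For $y\le Y$, this is at most $\sqrt{1-g}\le1-g/2$. For $y\ge Y$, it is at most
$$
e^{-\nu y\tanh((1-\nu)y)}\le e^{-3g/4}\le1-g/2 ,
$$
because $(1-\nu)y\ge1$ and $g\le e^{-4}$. This proves (4.1).

Let $f$ solve $f'=e^{\mathrm i\theta}Wf$. Differentiate $\|f\|_p^p$, symmetrize the resulting sum over $i,j$, and apply (4.1) to each pair $f_i,f_j$. This gives $(\|f\|_p^p)'\le p(1-g/2)\|f\|_p^p$. Since $N^{1/p}\le e^{gn/4}$, it follows for $\zeta=ne^{\mathrm i\theta}$ that
$$
\|e^{\zeta W}\|_\infty\le N^{1/p}e^{n(1-g/2)}\le e^{\,n-n\kappa\sin^2\theta/4}.
$$
By Cauchy's formula,
$$
W^n-W^{n+2}=\frac{n!}{2\pi\mathrm i}\oint_{|\zeta|=n}e^{\zeta W}\Bigl(1-\frac{(n+1)(n+2)}{\zeta^2}\Bigr)\frac{d\zeta}{\zeta^{n+1}} .
$$
Stirling's formula bounds its norm by
$$
C\sqrt n\int_0^{2\pi}\Bigl(|\sin\theta|+\frac1n\Bigr)e^{-n\kappa\sin^2\theta/4}\,d\theta\le\frac{C}{\kappa\sqrt n}.
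$$
Finally, $1/\kappa=e^4N^{4/n}$. ∎

**Theorem 4.2.** *Let $N$ exceed an absolute constant, and let the network have at most $N$ agents. For even $t\le(\log N)^{1/3}$,*
$$
\tau\le\Bigl\lceil\frac{32\log N}{t\log\log N}\Bigr\rceil .
$$
*For every even $t$, we have $\tau\le\lceil16\log N/\log\log N\rceil$.*

*Proof.* Let $k$ be the first bound and $n=tk$. Then $N^{4/n}\le(\log N)^{1/8}$, so
$$
\|A^{k+1}-A^k\|_\infty\le\frac t2\|W^{n+2}-W^n\|_\infty\le C(\log N)^{\frac13+\frac18-\frac12}\sqrt{\log\log N}\le1 .
$$
For the second statement, apply the case $t=2$ to $W^{t/2}$. ∎

## 5. Nonconvergence for the QR retraction

Let $\mathcal M=\mathrm{St}(d,r)$ with $d\ge r\ge3$. The QR retraction is $R_x(u)=\operatorname{qf}(x+u)$, where the triangular factor has positive diagonal. Consider points whose first three columns form a rotation of the first three coordinates and whose remaining columns are $e_4,\dots,e_r$. This copy of $\mathrm{SO}(3)$ is invariant under (1.1), and on it
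$$
F(x,y)=x\operatorname{qf}\bigl(I+\operatorname{skew}(x^\top y)\bigr).
$$
We work on $\mathrm{SO}(3)$ throughout this section. Note that $F(gx,gy)=gF(x,y)$ for $g\in\mathrm{SO}(3)$.

Identify $a\in\mathbb R^3$ with the skew matrix $v\mapsto a\times v$, and write $|a|$ for its Euclidean length. Let $B=|a|^2I-aa^\top$, and let $B_+$ be its upper triangular part with the diagonal halved. The Gram matrix of $I+a$ is $I+B$, so
$$
\operatorname{qf}(I+a)=I+a-B_++O(|a|^3),\qquad e^a=I+a-\tfrac12B+O(|a|^3).
$$
The quadratic term in (2.1) is therefore $\frac12B-B_+$, which corresponds to the vector
$$
E(a)=\tfrac12(-a_2a_3,\ a_1a_3,\ -a_1a_2).
$$
For small arguments, it follows that
$$
\log F(e^a,e^w)=w+E(w-a)+O(|a|^3+|w|^3),\tag{5.1}
$$
$$
\log F\Bigl(e^a,\frac1q\sum_{j=1}^qe^{w_j}\Bigr)=\frac1q\sum_{j=1}^qw_j+O\bigl(|a|^2+\max_j|w_j|^2\bigr).\tag{5.2}
$$

We will use $E$ to double a signal of size $s$ in $O(1/s)$ steps. Repeated doubling lets a disagreement of size $\delta$ carry an agent through a full rotation in $O(1/\delta)$ steps. A topological argument then produces a nonconvergent trajectory.

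### 5.1. Undirected networks that imitate trees

**Lemma 5.1.** *Consider a rooted tree of depth at most $h\ge1$ with at most $Q\ge2$ children per node. Let $t\ge1$ and $0<\varepsilon\le1/(2h+4)$. There is a network whose agents are partitioned into groups indexed by the nodes, with the following properties.*

1. *Each row of $W^t$ belonging to group $a$ has the form $(1-\varepsilon)\mu+\varepsilon\mu'$, with probability vectors $\mu,\mu'$. The mass of $\mu$ is divided equally among the groups of the children of $a$. If $a$ is a leaf, $\mu$ is supported in group $a$.*
2. *We have $\tau\le h+1$ and $\log N\le Cth\log(Qt/\varepsilon)$.*

*Proof.* Replace each node by a path of $t$ sites, and attach the paths of its children to the last site. Let $D=\lceil2t/\varepsilon\rceil$, and place $D^j$ agents at each site of depth $j$. If such a site has $q$ children, join each of its agents to each agent of each child with the symmetric weight $(1-2/D)/(qD^{j+1})$. An agent gives total weight less than $1/D$ to its parent site. The remaining weight is positive and goes on the diagonal.

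Call a step of the random walk *regular* if it moves to a child site, or stays at the same agent of a childless site. Each step is regular with probability at least $1-2/D$. Conditioning on $t$ regular steps gives property 1.

With probability at least $1-(h+2)\varepsilon\ge1/2$, the first $t(h+2)$ steps are regular. In that case the last $t$ of them do not move the walk, so $\tau\le h+1$. Finally, $N\le tQ^{h+1}D^{t(h+1)}$. ∎

A *signal* is a map $z:\mathbb Z\to\mathrm{SO}(3)$. A *signal tree* is a finite rooted tree with a signal $z^a$ at each node such that, at every non-leaf node,
$$
z^a_n=F\Bigl(z^a_{n-1},\ \operatorname*{mean}_{b\text{ child of }a}z^b_n\Bigr)\qquad(n\in\mathbb Z).\tag{5.3}
$$
At these nodes, the states $x^a(k)=z^a_{k+\operatorname{depth}(a)}$ follow (1.1) with each node listening only to its children.

### 5.2. Amplification in a model equation

For a finite interval $\mathcal I\subset\mathbb Z$, put $\vartheta_n=2^{-\operatorname{dist}(n,\mathcal I)}$ and $\|v\|_{\mathcal I}=\sup_n|v_n|/\vartheta_n$. By (5.1), a chain of nodes is modeled by
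$$
\dot v_n=E(v_n-v_{n-1}),\qquad v_n\in\mathbb R^3.\tag{5.4}
$$
The right side is Lipschitz on bounded sets for $\|\cdot\|_{\mathcal I}$, uniformly in $\mathcal I$.

A *program* is a finite expression whose inputs are sequences supported in $\mathcal I$ with $|v_n|\le1$. It may use two operations: taking an arithmetic mean, and running (5.4) for a finite time. Its *cost* is the maximum of the number of inputs and operations, the running times, and the norms of all sequences that occur.

The map $E$ commutes with the diagonal sign matrices of determinant one. These matrices therefore map outputs of programs to outputs of programs. By averaging an output with one of its images, we can keep any one coordinate and erase the other two. We can also reverse the sign of that coordinate.

**Lemma 5.2.** *There are constants $b$ and $C$, independent of $\mathcal I$, with the following property. Suppose that $|y_n|\le4$ for all $n$, and that $y$ is supported in $\mathcal I$ with $b$ points removed from each end. Then some program of cost at most $C$ has an output $v$ with $\|v-y\|_{\mathcal I}\le1/10$.*

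*Proof.* **Step 1: a solution with exponential gain.** For $j=1,\dots,\ell$, put
$$
v_{2j-1}=(\alpha_j,p_j,\alpha_j),\qquad v_{2j}=(0,p_j,0),
$$
and let all other $v_n$ vanish. After time is rescaled by a factor two, (5.4) reduces exactly to
$$
\alpha_j'=-\alpha_j(p_j-p_{j-1}),\qquad p_j'=\alpha_j^2,\qquad p_0=0 .
$$
Take $p_j(0)=-1/2$. We choose small values $\alpha_j(0)>0$ successively.

Suppose that $p_{j-1}$ is nondecreasing with limit $P_{j-1}\ge0$. Put
$$
L=P_{j-1}+\tfrac12,\qquad \beta=p_j-p_{j-1},\qquad \rho=(\alpha_j^2+\beta^2)^{1/2}.
$$
Then $|\rho'|\le p_{j-1}'$, so $\rho$ converges. Hence the increasing function $p_j$ has a finite limit $P_j$. The function $\alpha_j^2=\rho^2-\beta^2$ is convergent and integrable, so $\alpha_j\to0$. The limit of $\beta$ is nonnegative, since otherwise $\alpha_j$ would grow exponentially. Thus $\lim\beta=\lim\rho$.

If $\alpha_j(0)$ were zero, $\beta$ would tend to $-L$. Fix a sufficiently late time $\xi$, and then take $\alpha_j(0)$ sufficiently small. Continuous dependence and $|\rho'|\le p'_{j-1}$ give $\beta(\xi)<0$ and $\rho\ge\frac34L$ on $[\xi,\infty)$. Consequently $P_j+\frac12\ge\frac74L$. Moreover, $\beta$ vanishes at some time after $\xi$, and at that time $\alpha_j\ge\frac34L$.

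Let $\eta>0$. Choosing $\xi$ late enough when $j=\ell$, we obtain a time at which
$$
\alpha_\ell=:S\ge\tfrac38\bigl(\tfrac74\bigr)^{\ell-1},\qquad \alpha_j\le\eta\quad(j<\ell).
$$

**Step 2: the first and third coordinates.** Translates of this solution by multiples of $2\ell+1$, and their sign images, evolve independently. Fix a residue class modulo $2\ell+1$ and one of the coordinates $1,3$. At the positions of that class away from the ends of $\mathcal I$, we can then prescribe the values $S,-S,0$ freely, with error at most $\eta$ at the other positions of $\mathcal I$.

Averaging $\lceil S/\eta\rceil$ such outputs gives arbitrary values in $[-S,S]$, with error at most $2\eta$. Now average over the $2(2\ell+1)$ choices of class and coordinate. Since $S/(4\ell+2)\to\infty$ as $\ell\to\infty$, we reach the following conclusion. For any $\Lambda$ and $\eta$, every sequence with zero second coordinate and other coordinates in $[-\Lambda,\Lambda]$ can be approximated within $2\eta$. The cost and the required margin in $\mathcal I$ depend only on $\Lambda$ and $\eta$.

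**Step 3: the second coordinate.** Let numbers $c_n\in[-16,16]$ be given at the positions of one residue class modulo $3$, away from the ends of $\mathcal I$. By Step 2, we can approximate within $1/\Lambda$ the sequence made of the blocks
$$
v_n=(\Lambda c_n/16,\,0,\,\Lambda),\qquad v_{n+1}=(0,0,\Lambda),\qquad v_{n+2}=0 .
$$
For this sequence, the right side of (5.4) equals $(0,\Lambda^2c_n/32,0)$ at the chosen positions and vanishes elsewhere. Run (5.4) for time $32/\Lambda^2$, and keep only the second coordinate. Since $\|\ddot v\|_{\mathcal I}=O(\Lambda^3)$, the result is the sequence $(0,c_n,0)$, with error $O(1/\Lambda)$.

Finally, $y$ is the mean of three sequences of the type in Step 3 and one of the type in Step 2. A large fixed $\Lambda$ proves the lemma. ∎

### 5.3. Doubling a signal

For a signal $g$, define the tube
$$
\mathcal T(g,s,\mathcal I)=\{z:\ z_n=g_ne^{w_n},\ \|w\|_{\mathcal I}\le s\}.
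$$

**Lemma 5.3.** *There are constants $s_0,C>0$ with the following property. Let $s\le s_0$, and let $\mathcal I$ be an interval $\mathcal I'$ enlarged by $b+5$ points at each end. Suppose that $g_n=I$ outside $\mathcal I$, and that consecutive values of $g$ differ by a rotation of angle at most $s^2$.*

*Then every signal in $\mathcal T(g,2s,\mathcal I')$ is the root signal of a signal tree whose leaf signals lie in $\mathcal T(g,s,\mathcal I)$. The tree has depth at most $C/s$ and at most $C$ children per node, and all its signals lie in $\mathcal T(g,Cs,\mathcal I)$.*

*Proof.* We first translate a program of bounded cost into a signal tree. An input $v$ becomes a leaf with signal $g_ne^{sv_n}$. At every other node, define the signal to be $I$ to the left of $\mathcal I$ and continue it by (5.3).

Write the signal of a node as $g_ne^{\tilde w_n}$ and those of its children as $g_ne^{w^j_n}$, where $\|w^j\|_{\mathcal I}=O(s)$. By equivariance,
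$$
e^{\tilde w_n}=F\bigl(e^{a_n},\operatorname{mean}_je^{w_n^j}\bigr),\qquad a_n=\tilde w_{n-1}+O(s^2\vartheta_n).
$$
Induction on $n$ using (5.2) gives $\tilde w_n=\operatorname{mean}_jw^j_n+O(s^2\vartheta_n)$. So one node implements a mean. For a single child, (5.1) improves this to
$$
\tilde w_n=w_n+E(w_n-w_{n-1})+O(s^3\vartheta_n).
$$
In the variable $w/s$, this is an Euler step of length $s$ for (5.4), with error $O(s^2)$. By Gronwall's inequality, a chain of $\lfloor\xi/s\rfloor$ nodes implements the flow for time $\xi$ with error $O(s)$. Hence a program of bounded cost with output $v$ yields a signal $g_ne^{u_n}$ with $\|u-sv\|_{\mathcal I}\le Cs^2$.

Now let the target signal be $g_ne^{w_n}$. Put $y_n=2w_n/s$ if $\operatorname{dist}(n,\mathcal I')\le5$, and $y_n=0$ otherwise. Then $|y_n|\le4$ and $\|2w-sy\|_{\mathcal I}\le s/8$. Lemma 5.2 therefore provides a signal $g_ne^{u_n}$ with
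$$
\|2w-u\|_{\mathcal I}\le s/8+s/10+Cs^2 .
$$
Give the root two children. One carries this signal, and the other is a leaf with signal $g_ne^{u'_n}$. We require
$$
g_ne^{w_n}=F\bigl(g_{n-1}e^{w_{n-1}},\ \tfrac12g_n(e^{u_n}+e^{u'_n})\bigr).
$$
By (5.2) and the implicit function theorem, this equation has a solution $u'_n=2w_n-u_n+O(s^2\vartheta_n)$ for each $n$. For small $s_0$, we have $\|u'\|_{\mathcal I}\le s$. ∎

The target is attained exactly, so the lemma can be iterated without accumulating errors.

### 5.4. A nonconvergent trajectory

**Theorem 5.4.** *Let $R$ be the QR retraction on $\mathrm{St}(d,r)$, $d\ge r\ge3$. For every $t\ge1$ and every sufficiently small $\delta$, there are a network and an initial point with*
$$
\tau\le\frac C\delta,\qquad \log N\le C\,\frac t\delta\log\frac t\delta,\qquad \|\mathbf x_0-\bar{\mathbf x}_0\|_{F,\infty}\le C\delta,
$$
*such that (1.1) does not reach consensus.*

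*Proof.* Fix a sufficiently small $s_0$ in Lemma 5.3. We may assume that $s_0/\delta$ is a power of two. At $y=x$, we have $\partial_xF=0$ and $\partial_yF=P_{T_x\mathrm{SO}(3)}$. In particular,
$$
\|F(x,y)-g\|\le\|y-g\|+C(\|x-g\|^2+\|y-g\|^2)\tag{5.5}
$$
for $x,y$ near $g\in\mathrm{SO}(3)$.

**Step 1: the root makes one full turn.** Let $q=\lceil1/s_0\rceil$. Choose finitely supported functions $f^1,\dots,f^q:\mathbb Z\to[0,2\pi]$ with increments of size at most $s_0^2$. They rise together from $0$ to $2\pi$ and then return to $0$ one at a time. Give the root $q$ children, with signals $\exp(f^j_ne_1)$.

Let $\Gamma_n$ equal the common signal during the rise and $I$ at all other times. For each $n$, at most one child differs from $\Gamma_n$, so the mean of the children is within $3s_0$ of $\Gamma_n$. Start the root signal at $I$ and continue it by (5.3). By (5.5), it stays within $4s_0$ of $\Gamma_n$. Once all the $f^j$ have returned to zero, its distance from $I$ at least halves at every step.

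**Step 2: reduction to signals of size $\delta$.** Fix $j$, and put $g^\lambda_n=\exp(\lambda f^j_ne_1)$. If $\mathcal I$ contains the support of $f^j$ and $2\pi|\lambda-\lambda'|\le s_0$, then
$$
\mathcal T(g^\lambda,s_0,\mathcal I)\subset\mathcal T(g^{\lambda'},2s_0,\mathcal I).
$$
We repeatedly replace each leaf by the tree that Lemma 5.3 provides for its signal. In $\lceil2\pi/s_0\rceil$ rounds with $s=s_0$, we lower $\lambda$ from $1$ to $0$. We then continue with $g\equiv I$ and $s=s_0/2,s_0/4,\dots,\delta$. The resulting tree has depth $O(1/\delta)$. Its leaf signals lie in $\mathcal T(I,\delta,\mathcal I_*)$, for an interval $\mathcal I_*$ of length $O(\log(1/\delta))$.

Choose an integer $H$ with $1/\delta\le H\le C/\delta$ such that this depth is at most $H/4$ and $\mathcal I_*\subset[-H/4,H/4]$.

**Step 3: storing the signals in the initial state.** Give each leaf three children whose signals are rotations about the three coordinate axes. By (5.2) and the implicit function theorem, (5.3) can be solved for their angles, and these have $\|\cdot\|_{\mathcal I_*}$-norm $O(\delta)$.

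For rotations about one coordinate axis, $F$ maps the angles $(\phi,\psi)$ to $\phi+\arctan\sin(\psi-\phi)$. A sequence of angles $\phi_n$ is thus produced by a single child with angles
$$
\psi_n=\phi_{n-1}+\arcsin\tan(\phi_n-\phi_{n-1})=\phi_n+O(|\phi_n-\phi_{n-1}|^3).
$$
Extend each new leaf in this way by a chain of $2H$ nodes. The norm grows by a factor $1+O(\delta^2)$ per node, so it remains $O(\delta)$.

The final tree has depth at most $3H$ and a bounded number of children per node. The decay of the weights $\vartheta_n$ gives three properties of its states $x^a(k)=z^a_{k+\operatorname{depth}(a)}$:

- At time $-H$, all nodes are within $C\delta$ of $I$.
- At time $H$, all nodes are within $C2^{-H/2}$ of $I$.
- Throughout $[-H,H]$, all leaves are within $C2^{-H/2}$ of $I$.

**Step 4: passage to an undirected network.** Apply Lemma 5.1 with $\varepsilon=\delta^{C_0}$, where $C_0$ is a large constant. The stated bounds on $\tau$ and $N$ follow. Start (1.1) at time $-H$, with every agent of group $a$ at $x^a(-H)$. Let $\Delta_a$ be the largest distance between an agent of group $a$ and $x^a(k)$ for $-H\le k\le H$.

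In a leaf group, (5.5) shows that the largest distance $\rho_k$ to $I$ satisfies $\rho_{k+1}\le\rho_k+C\rho_k^2+C\varepsilon$. For small $\delta$ we have $2^{-H/2}\le\varepsilon$, and hence $\Delta_a\le CH\varepsilon$.

Assign to each other node the scale $s_a$ at which its children were constructed. This is $s_0$ at the root and $\delta$ in Step 3. The state of the node and the mean of its children are always within $Cs_a$ of each other. In that region, $F$ is $Cs_a$-Lipschitz in $x$ and $(1+Cs_a)$-Lipschitz in $y$, with $C$ independent of $s_0$. As long as all errors are at most $\delta$,
$$
\Delta_a\le Cs_a\Delta_a+(1+Cs_a)\Bigl(\max_{b\text{ child of }a}\Delta_b+C\varepsilon\Bigr).
$$
Since $s_0$ is small, the first term can be absorbed on the left. Along any branch, each round of Step 2 contributes $O(1)$ to $\sum_as_a$, and so does Step 3. Thus $\sum_as_a=O(\log(1/\delta))$, and
$$
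\max_a\Delta_a\le\delta^{-C_1}\varepsilon
$$
with $C_1$ independent of $C_0$. Take $C_0\ge C_1+2$. Induction on time then justifies the proviso and gives $\Delta_a\le\delta^2$.

At time $H$, all agents are within $2\delta^2$ of $I$. Since $\tau\le C/\delta$, Theorem 3.2 keeps them within $4\delta^2$ of $I$ forever. Over the whole trajectory, a root agent therefore makes one full turn, while a leaf agent stays near $I$.

**Step 5: the topological obstruction.** Relabel the starting time as $0$. Let $\mathcal B$ be the set of configurations in $\mathrm{SO}(3)^N$ with all agents within $C\delta$ of $I$. It is connected, and it contains both the initial point just constructed and the constant configuration $I$. Suppose that every point of $\mathcal B$ leads to consensus.

Interpolate the trajectories by
$$
x_i(k+\xi)=R_{x_{i,k}}\bigl(-\xi\operatorname{grad}\varphi_i^t(\mathbf x_k)\bigr),\qquad0\le\xi\le1 .
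$$
Fix a root agent $i$ and a leaf agent $j$. The path $x_j(\cdot)^\top x_i(\cdot)$ starts near $I$ and tends to $I$. Lift it to the double cover $S^3$, starting near $1$. The lift tends to $1$ or $-1$.

This sign is locally constant on $\mathcal B$. Indeed, at some finite time the agents lie in a ball much smaller than the one required in Theorem 3.2. The same then holds for all nearby initial points, and that theorem prevents any later change of sign. On the preceding finite time interval, the lift depends continuously on the initial point.

The sign is $1$ for the constant configuration and $-1$ for the trajectory of Step 4. This contradicts connectedness. Hence some $\mathbf x_0\in\mathcal B$ does not lead to consensus. Every point of $\mathcal B$ satisfies $\|\mathbf x_0-\bar{\mathbf x}_0\|_{F,\infty}=O(\delta)$, which completes the proof. ∎

## 6. Connection between the retraction and the radius of convergence

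**Corollary 6.1.** *Let $N$ be large, let $t\le(\log N)^{1/3}$ be even, and put $\lambda=t\log\log N/\log N$. On every compact submanifold, a retraction of exactness $m$ satisfies*
$$
\delta_R(N,t)\ge c\lambda^{1/(m-1)}.
$$
*On $\mathrm{St}(d,r)$ with $r\ge3$,*
$$
c\lambda\le\delta_{\mathrm{QR}}(N,t)\le C\lambda,\qquad \delta_{\mathrm{polar}}(N,t)\ge c\sqrt\lambda,\qquad \delta_{\mathrm{orthographic}}(N,t)\ge c .
$$

*Proof.* The lower bounds follow from Theorems 3.2 and 4.2. For the upper bound, apply Theorem 5.4 with $\delta=C_2\lambda$. Then $(t/\delta)\log(t/\delta)\le(\log N)/C_2$, so the network has at most $N$ agents if $C_2$ is large. ∎

The separation also holds on individual instances, for every $t$ including $t=1$. For small $\delta$, the initial point in Theorem 5.4 lies within the radius $c/\sqrt\tau$. On that network and from that point, the polar retraction reaches consensus and the QR retraction does not.

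A weaker form of this failure occurs for every retraction that is not second order.

**Proposition 6.2.** *Let $R$ be a retraction on a compact submanifold that is not second order. There is $c>0$ such that, for all $t\ge1$ and $\delta>0$, some trajectory of (1.1) on some network satisfies*
$$
\|\mathbf x_0-\bar{\mathbf x}_0\|_{F,\infty}\le\delta,\qquad \sup_k\|\mathbf x_k-\bar{\mathbf x}_k\|_{F,\infty}\ge c .
$$

*Proof.* Choose $p$ and $u$ with $E_p(u)\ne0$, and work in a chart at $p$. Iterate $(x,y)\mapsto(F(y,x),F(x,y))$ from $(p,p+su)$. Since $E$ is even, (2.1) shows that $y-x$ changes by $O(\|y-x\|^3)$ per step, while both points move by $E_x(y-x)+O(\|y-x\|^3)$. Fix a small $\eta>0$. After $K=\lfloor\eta/s^2\rfloor$ steps, both points equal
$$
p+\eta E_p(u)+O(\eta^2+s).
$$
On a path of depth $K+1$ with initial states alternating between $p$ and $p+su$, the root reproduces these iterates for $K$ steps and the leaf stays fixed. Take $s$ small, and apply Lemma 5.1 with sufficiently small $\varepsilon$. ∎

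## 7. Conclusion

Retractions with the same asymptotic rate can have radii of convergence of different orders. The guarantee $c\,\tau^{-1/(m-1)}$ holds on every compact submanifold and every network. It is sharp for the QR retraction with at least three columns.

Three limitations remain. We have not shown that the bound for the polar retraction is sharp. The exact order in $N$ is established only for even $t\le(\log N)^{1/3}$. Finally, Theorem 5.4 is a worst-case existence result and does not assert that the nonconvergent initial points have positive measure.
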